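\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sig}{sig}

\title{Direct reduction of alternating and palindromic pencils\\ to band form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-preserving QR and pole-swapping algorithms need a pencil in anti-Hessenberg form. We ask how close to this form a direct (non-iterative) method can come. For a regular $*$-alternating or $*$-palindromic pencil of order $n$, the least bandwidth under unitary congruence is $\nu$ or $\nu-1$, where $\nu$ is a signature that vanishes when no eigenvalue lies on the critical curve. We prove that there exists a direct method that reaches bandwidth $2\nu+6\sqrt n$, though we do not estimate its cost. The factor $2$ cannot be lowered, even with radicals and a Hermitian eigensolver. In particular, certain pencils with multiple critical eigenvalues have an anti-Hessenberg form that no direct method can find. For complex $T$-alternating and $T$-palindromic pencils we give an explicit, backward stable reduction to bandwidth $\sqrt{2n}+1$ in $O(n^{7/2})$ flops. For these pencils, a direct reduction to anti-Hessenberg form in all even orders is shown to be equivalent to an open statement in Galois cohomology.
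\end{abstract}

\section{Introduction}

The standard algorithms for dense eigenvalue problems have two phases. A direct method reduces the problem to Hessenberg form, and an iteration that preserves this form then exposes the eigenvalues. For the Hamiltonian, alternating, and palindromic problems of control theory, only the second phase is available in a structure-preserving version. Byers \cite{Bye86} supplied it for Hamiltonian matrices, and Kressner, Schr\"oder, and Watkins \cite{KSW09} did so for palindromic and alternating pencils. Mach, Steel, Vandebril, and Watkins \cite{MSVW19} extended it, by pole swapping, to anti-Hessenberg pencils with arbitrary poles.

As is pointed out in \cite{MSVW19}, the first phase is known only in special cases, such as control systems with one input or one output. The difficulty goes back to Paige and Van Loan \cite{PVL81} and is often called \emph{Van Loan's curse}. Ammar and Mehrmann \cite{AM91} traced it to a system of quadratic equations that the first column of the transformation must satisfy. Methods such as \cite{CLM07,MMMM09} avoid the reduction by first solving an eigenvalue problem iteratively.

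In this paper we measure progress toward anti-Hessenberg form by a \emph{bandwidth}, which is $1$ for an anti-Hessenberg pencil and $n-1$ for a full pencil of order $n$. There are four results.

\begin{enumerate}
\item Every complex $T$-alternating or $T$-palindromic pencil can be reduced to bandwidth $\sqrt{2n}+1$ by a direct, backward stable, structure-preserving algorithm in $O(n^{7/2})$ flops (Theorem~\ref{thm:T}). The algorithm applies to real data, but it uses complex arithmetic.

\item For regular $*$-alternating and $*$-palindromic pencils, the structures of \cite{MSVW19}, there exists a direct method that reaches bandwidth $2\nu+6\sqrt n$ and keeps real data real (Theorem~\ref{thm:star}). Here $\nu$ is, to within one, the least bandwidth that any unitary congruence can produce. If no eigenvalue lies on the critical curve (the extended imaginary axis or the unit circle), then $\nu=0$. This is an existence theorem, and we do not estimate the number of operations.

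\item For even $\nu\ge2$ and even $n\ge5\nu$ there are $*$-alternating pencils for which no direct method gets below $2\nu-1$, even if it may extract roots of any order and solve Hermitian eigenvalue problems (Theorem~\ref{thm:lower}). Thus, in this range, the best bandwidth that a direct method can guarantee is $2\nu+O(\sqrt n)$, about twice what is possible with iteration. The case $\nu=2$ shows that no direct method finds the anti-Hessenberg form of \cite{MSVW19} whenever it exists. These examples have multiple eigenvalues on the critical curve.

\item Complex $T$-alternating pencils of all even orders can be reduced to anti-Hessenberg form by radicals if and only if every field of characteristic zero that is closed under radicals has cohomological $2$-dimension at most one (Theorem~\ref{thm:equiv}). To our knowledge the latter question is open, and we do not settle it.
\end{enumerate}

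We know of no earlier direct reduction of a general structured pencil to bandwidth $o(n)$. Which band forms \emph{exist} is known from Mehl \cite{Meh00} and from Li and Sze \cite{LS08}. Our algebraic tools come from the theory of quadratic forms. In the $T$ case the order $\sqrt n$, without an efficient or stable algorithm, can also be obtained by combining a theorem of Amer \cite{Ame76} with Leep's bound for systems of quadrics \cite{Lee84}. Leep's bound fails over ordered fields, and most of the work in the $*$ case goes into replacing it.

\section{Basic definitions and facts}

Let $\star$ stand for the conjugate transpose $*$ or the transpose $T$. A pair $(A,B)$ of complex $n\times n$ matrices, or equally the pencil $A-\lambda B$, is \emph{$\star$-alternating} if
\[
A^\star=A,\qquad B^\star=-B,
\]
and \emph{$\star$-palindromic} if $B=A^\star$. It is \emph{regular} if $\det(A-\lambda B)\not\equiv0$. Both structures are preserved by the congruences $(A,B)\to(Q^\star AQ,Q^\star BQ)$.

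We say that a pair has \emph{bandwidth} $\beta$ if
\[
a_{ij}=b_{ij}=0\qquad\text{whenever}\quad i+j\le n-\beta .
\]
Bandwidth $0$ is anti-triangular form, and bandwidth $1$ is anti-Hessenberg form with no restriction on the poles. The Cayley transform $(A,B)\to(A+B,A-B)$ exchanges the two structures, commutes with congruences, and preserves bandwidth. We therefore speak only of alternating pairs. All results carry over to palindromic pairs.

The bandwidth of $(Q^\star AQ,Q^\star BQ)$ depends only on the nested subspaces spanned by the leading columns of $Q$. Hence any nonsingular $Q$ may be replaced by the unitary factor of its QR decomposition. It also follows that band form is preserved by the iteration of \cite{KSW09,MSVW19}. Indeed, one step multiplies the nested subspaces by $M=(A+\rho^\star B)^{-1}(A-\rho B)$, and $M^\star AM=A$, $M^\star BM=B$.

A subspace $\cV$ is \emph{neutral} if $x^\star Ay=x^\star By=0$ for all $x,y\in\cV$. If a pair has bandwidth $\beta$, its first $\lfloor(n-\beta)/2\rfloor$ basis vectors span a neutral subspace. The converse is also easy.

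\begin{lemma}\label{lem:flag}
Given a neutral subspace of dimension $k\le n/2$, the pair can be reduced to bandwidth $\max(n-2k,1)$ by rotations and reflectors in $O(n^3)$ flops.
\end{lemma}

\begin{proof}
Make the subspace the span of the first $k$ basis vectors. A block diagonal congruence then applies an arbitrary unitary equivalence to the pair of $k\times(n-k)$ blocks in the upper right corner. If $n=2k$, reduce this pair to anti-Hessenberg form by the Moler--Stewart reduction \cite{MS73}, turned upside down. If $n>2k$, do the same with its first $k+1$ columns, after appending a zero row at the bottom. When the initial triangularization is done by column operations, the reduction never combines the appended row with another.
\end{proof}

For a regular $*$-alternating pair and real $\omega$, the matrix $A-i\omega B$ is Hermitian. Writing $\sig$ for the number of positive eigenvalues minus the number of negative ones, we define
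\[
\nu=\max\bigl\{\,|\sig(A-i\omega B)| : \omega\in\RR,\ \det(A-i\omega B)\ne0\,\bigr\}.
\]
If there are no imaginary or infinite eigenvalues, the signature is constant and has opposite values at $\omega=\pm\infty$, so $\nu=0$. A neutral subspace has dimension at most $(n-\nu)/2$, and this dimension is attained \cite{LS08}. The least possible bandwidth is therefore $\nu$ or $\nu-1$.

A \emph{direct method} for order $n$ starts from rational constants and the real and imaginary parts of the entries. It performs arithmetic operations, comparisons, and square roots, and their number is bounded in terms of $n$ alone. Rotations, reflectors, and $2\times2$ eigenvalue problems are all allowed. A direct method \emph{with radicals} may also extract complex roots of any order. Arithmetic is exact except where we discuss stability.

\section{Operations on weighted pairs}\label{sec:moves}

In Sections~\ref{sec:moves}--\ref{sec:alg} the pair is $T$-alternating. It need not be regular.

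A \emph{string} of length $\delta$ is the list of $\delta$ integers $-(\delta-1),-(\delta-3),\dots,\delta-1$. A \emph{weighting} of the pair assigns an integer $w_j$ to each basis vector so that the weights, counted with multiplicity, are a union of strings, and
\begin{equation}\label{eq:pattern}
b_{ij}=0\ \text{ if }\ w_i+w_j<0,\qquad a_{ij}=0\ \text{ if }\ w_i+w_j<-2 .
\end{equation}
Every pair has the weighting $w_1=\dots=w_n=0$, which consists of $n$ strings of length one. A weighting by a single string gives anti-Hessenberg form. Our aim is to make the strings few and long.

Let $\cV_w$ be the span of the basis vectors of weight $w$, and let $m_w=\dim\cV_w$. Then $m_w=m_{-w}$. For $w\ge0$ the number of strings of length $w+1$ is $m_w-m_{w+2}$, and the total number of strings is $m_0+m_1$.

\subsection*{The move}

Suppose two strings have the same length $\ell+1$. The move replaces them by strings of lengths $\ell+2$ and $\ell$. It is analogous to the raising of nilpotent orbits in representation theory \cite{JLS16}.

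List the spaces whose weight has the parity of $\ell$ in the order
\[
\cV_0,\cV_{-2},\cV_2,\cV_{-4},\cV_4,\dots
\qquad\text{or}\qquad
\cV_{-1},\cV_1,\cV_{-3},\cV_3,\dots,
\]
and call them $\cU_0,\cU_1,\dots$. Their dimensions $d_i$ satisfy
\[
d_0\ge d_1\ge\dots\ge d_\ell\ge d_{\ell+1}+2 .
\]
The weights of $\cU_i$ and $\cU_{i+1}$ add up to $0$ or $-2$. Let $E_i$ be the block that couples these spaces, taken from $B$ in the first case and from $A$ in the second. Let $S$ be the diagonal block on $\cU_0$, taken from $B$ if $\ell$ is even and from $A$ if $\ell$ is odd. Up to transposition, these are the only blocks of this parity that lie exactly on the thresholds in \eqref{eq:pattern}. We regard them as bilinear forms, $E_i(x,y)=x^TE_iy$.

For $i=0,\dots,\ell$ we will find a hyperplane $\cH_i\subset\cU_i$ and a unit vector $x_i\in\cH_i$ such that
\begin{equation}\label{eq:move}
\begin{gathered}
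S(\cH_0,x_0)=0,\qquad E_\ell(x_\ell,\cU_{\ell+1})=0,\\
E_i(x_i,\cH_{i+1})=0,\qquad E_i(\cH_i,x_{i+1})=0\qquad(0\le i<\ell).
\end{gathered}
\end{equation}
Two reflectors in $\cU_i$ then produce an orthonormal basis that contains $x_i$ and a unit normal $y_i$ to $\cH_i$. We lower the weight of each $x_i$ by one and raise the weight of each $y_i$ by one. This turns two copies of $-\ell,\dots,\ell$ into the required two strings.

To check \eqref{eq:pattern}, note that both thresholds are even. An odd sum of weights drops by at most one, and an even sum by at most two. So a sum can fall below a threshold only if it was on the threshold, and then only if one vector is lowered and the other is not raised. These are the entries that vanish by \eqref{eq:move}.

\subsection*{The inward sweep}

Put $f_\ell=1$ and $f_i=d_i-f_{i+1}$ for $i<\ell$. By downward induction, $1\le f_i\le d_i-1$. We construct subspaces $\cF_i^-\subset\cF_i^+\subset\cU_i$ of dimensions $f_i-1$ and $f_i+1$.

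Take $\cF_\ell^-=0$, and let $\cF_\ell^+$ be a two-dimensional space with $E_\ell(\cF_\ell^+,\cU_{\ell+1})=0$. For $i=\ell-1,\dots,0$, choose first $\cF_i^+$ and then $\cF_i^-$ inside it so that
\begin{equation}\label{eq:inward}
E_i(\cF_i^+,\cF_{i+1}^-)=0,\qquad E_i(\cF_i^-,\cF_{i+1}^+)=0 .
\end{equation}
The first choice imposes $f_{i+1}-1=d_i-(f_i+1)$ homogeneous linear conditions, and the second imposes two more. Both are therefore possible.

\subsection*{The step in the middle}

Let the two columns of $Y$ be an orthonormal basis of the orthogonal complement of $\cF_0^-$ in $\cF_0^+$. Let $X$ have two orthonormal columns in $\cF_0^+$ with $S(\cF_0^-,X)=0$. With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, choose unit vectors $c,y\in\CC^2$ such that
\begin{equation}\label{eq:middle}
y^T(JY^*X)\,c=0,\qquad y^T(Y^TSX)\,c=0 .
\end{equation}
This asks for a generalized Schur form of a $2\times2$ pencil, so it needs only one quadratic equation. Put
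\[
x_0=Xc,\qquad \cF_0=\cF_0^-+\operatorname{span}\{Yy\}.
\]
The first equation in \eqref{eq:middle} says that $Y^*x_0$ is a multiple of $y$, that is, $x_0\in\cF_0$. The second gives $S(\cF_0,x_0)=0$. Since $\cF_0\ne\cU_0$, there is a hyperplane $\cH_0\supset\cF_0$ with $S(\cH_0,x_0)=0$.

\subsection*{The outward sweep}

Let $i<\ell$, and suppose we have $x_i\in\cF_i\subset\cH_i$, where $\cF_i^-\subset\cF_i\subset\cF_i^+$ and $\dim\cF_i=f_i$. By \eqref{eq:inward}, one linear condition gives a space $\cF_{i+1}$ of dimension $f_{i+1}$ between $\cF_{i+1}^-$ and $\cF_{i+1}^+$ with
\[
E_i(\cF_i,\cF_{i+1})=0 .
\]
In particular $E_i(x_i,\cF_{i+1})=0$, so there is a hyperplane $\cH_{i+1}\supset\cF_{i+1}$ with $E_i(x_i,\cH_{i+1})=0$. Moreover, $\cF_i$ has codimension $f_{i+1}-1$ in $\cH_i$, so there is a unit vector $x_{i+1}\in\cF_{i+1}$ with $E_i(\cH_i,x_{i+1})=0$.

At the end of the sweep $x_\ell\in\cF_\ell^+$. All of \eqref{eq:move} now holds, and the move is complete.

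\section{Stability}\label{sec:stab}

We use the standard model of floating-point arithmetic with unit roundoff $u$, without underflow or overflow, and the standard error analysis of rotations and reflectors \cite[Ch.~19]{Hig02}. The symbol $\epsilon$ denotes a quantity bounded by $u$ times a polynomial in $n$.

Apart from \eqref{eq:middle}, every choice in a move is of one kind. We select a subspace subject to homogeneous linear conditions, and the number of conditions equals its codimension. A QR decomposition does this without any rank decision, and the residual is $\epsilon$ relative to the block concerned. We take the subspaces to be those defined by the exactly unitary factors in the error analysis, so that the inclusions between them hold exactly. Each relation in \eqref{eq:move} was deduced from these inclusions and from a few relations imposed on the same block. Residuals therefore do not propagate from one block to the next.

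It remains to solve \eqref{eq:middle} with small residuals. Divide the second matrix by $\|S\|_F$ if $S\ne0$, and call the two matrices $M_1$ and $M_2$. Compute a QR decomposition
\[
\begin{bmatrix}M_1\\M_2\end{bmatrix}=\begin{bmatrix}G_1\\G_2\end{bmatrix}R
\]
with $R$ of order two. The equation $\det[\,G_1c'\ \ G_2c'\,]=0$ is a homogeneous quadratic in $c'$ with coefficients of size $O(1)$. The cancellation-free quadratic formula gives a unit vector $c'$ with residual $O(u)$. The longer of $G_1c'$ and $G_2c'$ has norm at least $1/\sqrt2$. Choose a unit vector $y$ such that $y^T$ annihilates it. Then $y^TG_jc'=O(u)$ for both $j$. Finally choose a unit vector $c$ with $c'^TJRc=O(u)$. Then $Rc=\gamma c'+O(u)$ with $\gamma=O(1)$, so $y^TM_jc=O(u)$ for both $j$.

Thus $Xc$ is within $\epsilon$ of $\cF_0$, and we let $x_0$ be its normalized projection. All entries that the move sets to zero have size at most $\epsilon\|A\|$ in $A$ and $\epsilon\|B\|$ in $B$. If only one triangle of each matrix is stored, the backward errors are symmetric and skew-symmetric, respectively. So a move never breaks down, and it is backward stable within the class of $T$-alternating pairs.

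\section{Building an algorithm from the moves}\label{sec:alg}

Start with all weights zero. As long as two strings have equal length, apply the move to the longest such pair. The lengths then follow the chip-firing game of Anderson et al.\ \cite{ALSSTW89}, with chips removed when they reach zero.

\subsection*{Counting the moves}

Let $D$ be the largest length at some stage. Of any two consecutive integers in $[1,D]$, at least one is a length. This persists under a move, because a length $\delta$ can disappear only when $\delta-1$ and $\delta+1$ are created. Hence
\[
n\ge D+(D-2)+\cdots\ge D^2/4 .
\]
The sum of the squares of the lengths is therefore at most $nD\le2n^{3/2}$. Each move increases it by two, so there are at most $n^{3/2}$ moves.

At the end the $r$ strings have distinct lengths. Thus $r(r+1)/2\le n$ and $r<\sqrt{2n}$. In $\cV_{-1}$ we now find a subspace of dimension $\lfloor m_1/2\rfloor$ on which $A$ vanishes. To do so, apply the step in the middle to the block of $A$ on $\cV_{-1}$, with $\cF_0^-=0$ and any plane $\cF_0^+$. Keep $x_0$, and repeat in its orthogonal complement in $\cH_0$. By \eqref{eq:pattern}, the vectors so obtained and the spaces $\cV_w$ with $w\le-2$ span a neutral subspace. Its dimension $k$ satisfies
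\begin{equation}\label{eq:defect}
n-2k=m_0+2\lceil m_1/2\rceil\le r+1<\sqrt{2n}+1 .
\end{equation}
Lemma~\ref{lem:flag} finishes the reduction.

\subsection*{The cost of a move}

Only a move with $\ell=0$ can increase the number of strings of length at least two, and it is made only when those strings have distinct lengths. Thus $m_w\le\sqrt{2n}+1$ for all $w\ne0$ at all times. The dense computations on the spaces other than $\cV_0$ cost $O(\sum_{w\ne0}m_w^3)=O(n^2)$ flops. Applying the reflectors to $A$, $B$, and the accumulated transformation costs $O(n\sum d_i)=O(n^2)$.

The space $\cV_0$ can be large, so for it we update a factorization. Let $S$, $E_0$, $d_0$, $d_1$ be as for even $\ell$. We maintain unitary $W$ and $Z$ of order $d_0$ such that
\begin{equation}\label{eq:gqr}
W^TE_0=\begin{bmatrix}0\\L_1\end{bmatrix},\qquad W^TSZ=L_2,
\end{equation}
with $L_1$ and $L_2$ square and lower triangular. Write $W=[\,W_1\ W_2\,]$ and $Z=[\,Z_1\ Z_2\,]$, where $W_2$ and $Z_2$ have $d_1=O(\sqrt n)$ columns.

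If $\ell=0$, two columns of $W_1$ span a suitable $\cF_0^+$. If $\ell\ge2$ is even, we let $\cF_0^-$ contain the range of $W_1$. The choices of $\cF_0^\pm$, $\cF_0$, and $\cH_0$ then take place in the range of $W_2$. Since $W_1^TSZ_2=0$, we can take $X$ in the range of $Z_2$. It must satisfy $d_1-2$ further conditions, whose coefficients come from $W_2^*Z_2$ and the trailing block of $L_2$. All of this costs $O(n^2+nd_1^2)=O(n^2)$.

A move of either parity changes $S$ and $E_0$ by a bounded number of rank-one modifications and of insertions or deletions of rows and columns. Standard QR updating \cite[\S6.5]{GVL13} restores the first equation of \eqref{eq:gqr} with $O(n)$ rotations of adjacent rows. Each makes one fill-in in $L_2$, which is removed by a rotation of columns. The change in $S$ is then handled by updating $Z$ and $L_2$ in the same way. The cost is again $O(n^2)$. Each update adds a relative error $\epsilon$ to \eqref{eq:gqr}. No entry that a move sets to zero lies in the new $S$ or $E_0$, so these errors merely add up over the moves, and the argument of Section~\ref{sec:stab} still applies.

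We have proved the following theorem.

\begin{theorem}\label{thm:T}
A direct method reduces every complex $T$-alternating pair of order $n$ to bandwidth $\sqrt{2n}+1$ by a unitary $T$-congruence in $O(n^{7/2})$ flops. There is a polynomial $p$ such that, if $p(n)u<1$, the pair computed in floating-point arithmetic has this bandwidth and equals
\[
\bigl(Q^T(A+\delta A)Q,\ Q^T(B+\delta B)Q\bigr),
\]
where $Q$ is unitary, $(\delta A,\delta B)$ is $T$-alternating, $\|\delta A\|\le p(n)u\|A\|$, and $\|\delta B\|\le p(n)u\|B\|$.
\end{theorem}

Remark: Let $J=\left[\begin{smallmatrix}0&I_m\\-I_m&0\end{smallmatrix}\right]$, and let $H$ be Hamiltonian in the sense that $(JH)^T=JH$. Apply \eqref{eq:defect} to $(JH,J)$, and extend an orthonormal basis of the neutral subspace to $m$ orthonormal columns $Q_1$ with $Q_1^TJQ_1=0$. Then $Q=[\,Q_1\ \ J^T\overline{Q}_1\,]$ is unitary and $Q^TJQ=J$. The lower left block of $Q^{-1}HQ$ is $Q_1^TJHQ_1$, which has rank at most $2(m-k)<2\sqrt m+1$. Byers's algorithm \cite{Bye86} requires rank one.

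\section{The conjugate-transpose case}\label{sec:star}

If $T$ is replaced by $*$, the step in the middle can fail, because a $2\times2$ Hermitian matrix can be definite. The same happens in real arithmetic. We need a way to control signs.

An ordered field $K$ is \emph{Euclidean} if its positive elements are squares. Let $C$ be $K$ or $K(i)$, and let $(A,B)$ be a regular $*$-alternating pair over $C$. Define $\nu$ as before, with $\omega$ ranging over the real closure of $K$. We will construct a large neutral subspace of $C^n$. It is essential to allow non-Archimedean $K$, since this is what will bound the number of operations.

The field $F=C(\lambda)$ has the involution that conjugates coefficients and sends $\lambda$ to $-\lambda$. For $x=\sum x_j\lambda^j$ put $x^\sim=\sum x_j^*(-\lambda)^j$. Then
\[
h(x,y)=x^\sim(A-\lambda B)\,y
\]
defines a nondegenerate Hermitian form on $F^n$. The first lemma is the theorem of Amer \cite{Ame76} and Brumer \cite{Bru78}, adapted to this involution.

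\begin{lemma}\label{lem:amer}
If $h$ vanishes on a $k$-dimensional subspace of $F^n$, then $(A,B)$ has a $k$-dimensional neutral subspace in $C^n$.
\end{lemma}

\begin{proof}
Among all polynomial bases $u_1,\dots,u_k$ of all such subspaces, choose one with the least sum of degrees $d_j$. Let $z_j$ be the leading coefficient of $u_j$. Given scalars $\alpha_j$, not all zero, let $d$ be the largest $d_j$ with $\alpha_j\ne0$. A basis vector of degree $d$ can be exchanged for $\sum\alpha_j\lambda^{d-d_j}u_j$. Hence the $z_j$ are independent, and any nonzero vector in their span can be made the leading coefficient of a basis vector.

The top coefficient of $h(u_i,u_j)$ gives $z_i^*Bz_j=0$. If $A$ also vanishes on the span of the $z_j$, we are done. Otherwise we may assume that a basis vector $u$, of degree $d$, has a leading coefficient $z$ with $c=z^*Az\ne0$. Then $h(z,z)=c$, so $d\ge1$. Also $\deg h(z,u_j)\le d_j$ for all $j$.

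Let $\gamma$ be the coefficient of $\lambda^d$ in $h(z,u)$. The polynomial $h(u-\lambda^dz,u-\lambda^dz)$ has degree less than $2d$, and its coefficient of $\lambda^{2d}$ is $(-1)^d(c-\gamma-\overline\gamma)$. Thus $\gamma+\overline\gamma=c$, and it follows that
\[
x\mapsto x-z\,\gamma^{-1}h(z,x)
\]
is an isometry of $h$. It raises none of the degrees $d_j$ and lowers the degree of $u$, a contradiction.
\end{proof}

\subsection*{Many copies of the pair}

We use the following facts about nondegenerate quadratic forms over a formally real field; see \cite{Lam83,Lam05}. A form is \emph{weakly isotropic} if an orthogonal sum of copies of it is isotropic.
\begin{enumerate}
\item[(a)] A weakly isotropic form has the same signature, at every ordering, as some form of smaller dimension.
\item[(b)] (Pfister) If two forms have the same signature at every ordering, then for some $N\ge1$ their $N$-fold sums are Witt equivalent.
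\item[(c)] (Br\"ocker \cite{Bro74}, Prestel \cite{Pre75}) If a form is not weakly isotropic, then either it is definite at some ordering, or there is a valuation with formally real residue field for which it has at least two nonzero residue forms, and none of its residue forms is weakly isotropic.
\end{enumerate}
The next lemma is the source of the factor two. Its case $\nu=0$ is an analog of First's extension of (b) to pairs of quadratic forms \cite{Fir19}.

\begin{lemma}\label{lem:weak}
For some $N\ge1$, the direct sum of $N$ copies of $(A,B)$ has a neutral subspace over $C$ of dimension at least $N(n-2\nu)/2$.
\end{lemma}

\begin{proof}
The fixed field of the involution is $K(t)$, and $F=K(t)(\sqrt\Delta)$. Here $t=i\lambda$ and $\Delta=-1$ if $C=K(i)$, while $t=\Delta=\lambda^2$ if $C=K$. Diagonalize $h$ as $\langle a_1,\dots,a_n\rangle$. Then $\psi(x)=h(x,x)$ is the quadratic form $\langle1,-\Delta\rangle\otimes\langle a_1,\dots,a_n\rangle$ over $K(t)$.

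At an ordering with $\Delta>0$ the signature of $\psi$ is zero. At an ordering with $\Delta<0$, the signs of $\Delta,a_1,\dots,a_n$ are also taken on some interval in the real closure of $K$. There $\lambda$ is imaginary, so the signature equals $2\sig(A-i\omega B)$ at some nonsingular point. Thus all signatures of $\psi$ are at most $2\nu$ in modulus.

Let $\psi'$ be a form of least dimension with the same signatures. By (a) it is not weakly isotropic. We claim that $\dim\psi'\le4\nu$. This is clear if $\psi'$ is zero or is definite at some ordering. Otherwise take a valuation as in (c), with value group $G$ and residue field $k$.

The value group $G_0$ of $K$ is $2$-divisible, so $G/G_0$ has no $2$-torsion. By Abhyankar's inequality it has rational rank at most one, and if the rank is one, then $k$ is algebraic over the residue field of $K$. Since there are at least two residue forms, $G\ne2G$. Hence the rank is one, $|G/2G|=2$, and there are exactly two residue forms.

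Every element of the residue field of $K$ is a square up to sign. So every valuation of its algebraic extension $k$ has a $2$-divisible value group. Applying (c) over $k$, we find that each residue form is definite at some ordering of $k$. Now let $s_0$ and $s_1$ be the signatures of the residue forms at any ordering of $k$. By the Baer--Krull theorem this ordering lifts to two orderings of $K(t)$, at which $\psi'$ has signatures $s_0+s_1$ and $s_0-s_1$. Hence $|s_0|,|s_1|\le2\nu$. Each residue form therefore has dimension at most $2\nu$, which proves the claim.

By (b), some $N$-fold sum of $\psi$ has Witt index at least $N(n-2\nu)$. The Witt index of a Hermitian form is half that of its associated quadratic form. Lemma~\ref{lem:amer}, applied to the $N$ copies, completes the proof.
\end{proof}

\subsection*{From many copies to one}

The next lemma replaces Leep's bound. It is related to B\'ar\'any's colorful Carath\'eodory theorem \cite{Bar82}, and the proof uses clique complexes in the manner of \cite{AH00,KM05}.

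We need a known fact (compare \cite{Kah09}). \emph{If every set of at most $2s+2$ vertices of a possibly infinite graph has a common neighbor, then its clique complex is $s$-connected.} For $s=-1$ this says that the complex is nonempty. For $s\ge0$, cover it by the closed stars of its vertices. The stars are cones, and by induction an intersection of $j$ of them is $(s-j+1)$-connected for $2\le j\le s+2$. Any $2s+2$ stars meet, so the nerve is $s$-connected. The nerve theorem \cite{Bjo03} gives the claim.

\begin{lemma}\label{lem:zero}
Let $\Gamma$ be a finite-dimensional space over a Euclidean field $K$, and let $\Phi:\Gamma\to K^q$ be a system of $q$ quadratic forms. Suppose that every subspace of codimension at most $2q^2$ contains a nonempty finite list of nonzero vectors $x_j$ with $\sum\Phi(x_j)=0$. Then $\Phi(x)=0$ for some $x\ne0$.
\end{lemma}

\begin{proof}
Suppose not. Form a graph on the nonzero vectors, joining two of them if they are orthogonal with respect to all $q$ forms. Write $\Sigma(Y)$ for the clique complex on a set $Y$ of vertices. Call a finite set \emph{balanced} if $0$ is in the convex hull of its image under $\Phi$.

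It suffices to find a balanced clique. For if its members satisfy $\sum c_j\Phi(x_j)=0$ with $c_j\ge0$ not all zero, then $x=\sum\sqrt{c_j}\,x_j$ satisfies $\Phi(x)=0$. This vector is nonzero, since mutually orthogonal vectors with $\Phi(x_j)\ne0$ are independent.

By hypothesis, each set $T$ of at most $2q$ vertices has a balanced set $Z(T)$ of common neighbors. We first show that each finite set $Y$ lies in a finite set $Y'\supset Z(\emptyset)$ with the following property.
\begin{quote}
If a set $P$ meets every balanced subset of $Y'$, then every map of a sphere of dimension less than $q$ into $\Sigma(P\cap Y)$ is null-homotopic in $\Sigma(P\cap Y')$.
\end{quote}
Take the graph induced on a subset $X\subset Y$ and enlarge it abstractly in rounds. In each round, give every set of at most $2q$ existing vertices a new common neighbor. The clique complex of the union of all rounds is $(q-1)$-connected. The $(q-1)$-skeleton of $\Sigma(X)$ therefore contracts in it, and by compactness it does so within finitely many rounds. Let $D\ge1$ rounds suffice for all $X\subset Y$.

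Obtain $Y'$ from $Y$ by adjoining, $D$ times in succession, all the sets $Z(T)$ with $T$ in the current set. Given $P$, take $X=P\cap Y$. Map the first $D$ rounds into $P\cap Y'$ by sending each new vertex to a point of $P\cap Z(T)$, where $T$ is the image of the set to which it was attached. This map preserves edges, and it carries the contraction into $\Sigma(P\cap Y')$. The property follows by cellular approximation.

Now put $Y_{-1}=\emptyset$ and $Y_j=Y_{j-1}'$ for $0\le j\le q$. Being balanced is a linear feasibility condition, so it is unaffected by passing to the real closure of $K$. By Tarski's transfer principle there is a map $\Psi:Y_q\to\RR^q$ with the same balanced subsets as $\Phi$. Extend it linearly to $\Sigma(Y_q)$.

Cut the polytope $\Omega=\{\xi\in\RR^q:\|\xi\|_1\le1\}$ and its faces into cells by the hyperplanes $\Psi(x)^\perp$, $x\in Y_q$, and take the barycentric subdivision. A simplex $\tau$ corresponds to a chain of cells. Let $\xi_\tau$ be the barycenter of the smallest of them, and put
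\[
P_\tau=\{x\in Y_q:\ \xi_\tau\cdot\Psi(x)\ge0\}.
\]
Each $P_\tau$ meets every balanced subset of $Y_q$, and $P_\sigma\subset P_\tau$ when $\sigma$ is a face of $\tau$. By the property above, we can construct a continuous map $f:\Omega\to\Sigma(Y_q)$, one skeleton at a time, with
\[
f(\tau)\subset\Sigma(P_\tau\cap Y_{\dim\tau}).
\]
Then $g=\Psi\circ f$ satisfies $\xi_\tau\cdot g(\xi)\ge0$ for $\xi\in\tau$.

If $g$ had no zero, Brouwer's theorem would give a point $\xi=-g(\xi)/\|g(\xi)\|_1$ on the boundary of $\Omega$. Let $\tau$ contain $\xi$ in its relative interior. This simplex lies in a facet of $\Omega$, hence in one closed orthant, so $\xi_\tau\cdot\xi>0$. That contradicts $\xi_\tau\cdot g(\xi)\ge0$. Thus $g(\xi)=0$ for some $\xi$, and a simplex containing $f(\xi)$ is a balanced clique.
\end{proof}

\subsection*{A reduction theorem}

\begin{theorem}\label{thm:star}
For each $n$ there is a direct method that reduces every regular $*$-alternating pair of order $n$ to bandwidth $2\nu+6\sqrt n$ by a unitary $*$-congruence. If the pair is real, the congruence is real orthogonal.
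\end{theorem}

\begin{proof}
First let the pair be defined over $C$ as above. Let $\cV\subset C^n$ be a neutral subspace of the largest possible dimension $k$, and put $r=n-2k\ge0$. We show that
\begin{equation}\label{eq:bound}
r\le2\nu+6\sqrt n .
\end{equation}

Fix an integer $e\ge1$. Consider the polynomial vectors $x$ of degree less than $e$ with $h(v,x)=0$ for all $v\in\cV$. Let $\Gamma$ be the space of these vectors modulo those with coefficients in $\cV$. The map $\Phi(x)=h(x,x)$ is well defined on $\Gamma$. Its values are polynomials of degree less than $2e$ that are fixed by the involution. So $\Phi$ is a system of $q=\kappa e$ quadratic forms over $K$, where $\kappa=[C:K]\le2$. It has no nontrivial zero. Otherwise $h$ would vanish on a subspace of dimension $k+1$, and Lemma~\ref{lem:amer} would contradict the choice of $k$.

Let $\Lambda\subset(C^n)^N$ be the subspace given by Lemma~\ref{lem:weak}, and let $z=\dim(\Lambda\cap\cV^N)$. The polynomial vectors of degree less than $e$ with coefficients in $\Lambda$ form a space of dimension $e\dim\Lambda$. They are already orthogonal to $\Lambda\cap\cV^N$, so orthogonality to $\cV^N$ imposes at most $(e+1)(Nk-z)$ conditions. Those with coefficients in $\cV^N$ form a subspace of dimension $ez$. We obtain a subspace $\Lambda'\subset\Gamma^N$ with
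\[
\dim_C\Lambda'\ \ge\ e\dim\Lambda-(e+1)Nk\ \ge\ N\bigl(e(r-2\nu)/2-k\bigr),
\]
and every $(x_1,\dots,x_N)\in\Lambda'$ satisfies $\sum\Phi(x_j)=0$.

If $\dim_K\Lambda'>2q^2N$, then $\Lambda'$ meets $\cW^N$ nontrivially for every $K$-subspace $\cW\subset\Gamma$ of codimension at most $2q^2$. Lemma~\ref{lem:zero} would then give a zero of $\Phi$. Therefore $e(r-2\nu)/2-k\le2\kappa e^2\le4e^2$, and
\[
r\le2\nu+8e+n/e .
\]
For $n>36$, any integer $e$ between $\sqrt n/4$ and $\sqrt n/2$ gives \eqref{eq:bound}. For $n\le36$ it holds because $r\le n$.

It remains to bound the number of operations. Fix $n$ and $\nu$, and let $k$ be the least nonnegative integer with $n-2k\le2\nu+6\sqrt n$. By quantifier elimination, the regular pairs with this value of $\nu$ are described by finitely many polynomial sign conditions, the same in every ordered field.

Consider all straight-line programs that form an $n\times k$ matrix from the data using arithmetic and $x\mapsto\sqrt{|x|}$, with the convention $x/0=0$. Say that a program \emph{succeeds} if its output is a basis of a neutral subspace. This is a first-order condition on the data. Suppose that for every finite list of programs there is a pair on which they all fail. By the compactness theorem there is then a real closed field, and a regular pair with data in that field and the given $\nu$, on which every program fails. But the numbers that programs compute from these data form a Euclidean field $K$, and this contradicts \eqref{eq:bound}.

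So a finite list suffices. The direct method determines $\nu$, runs the programs on the list, tests their outputs, and applies Lemma~\ref{lem:flag} to a successful one. For real pairs we use the same argument with $C=K$.
\end{proof}

\section{Limits of direct methods}

\subsection*{The factor two is necessary}

In Lemma~\ref{lem:weak} the two residue forms could be definite at different orderings. We now arrange for this to happen at two real roots of an unsolvable quintic.

\begin{theorem}\label{thm:lower}
Let $\nu\ge2$ and $n\ge5\nu$ be even. There is a regular $*$-alternating pair of order $n$, with Gaussian integer entries and this value of $\nu$, that has the following properties.
\begin{enumerate}
\item[(a)] Some unitary congruence reduces it to bandwidth $\nu-1$.
\item[(b)] No congruence reduces it to bandwidth $2\nu-2$ if its entries are obtained from $\QQ(i)$ by finitely many arithmetic operations, conjugations, radicals, and computations of eigenvalues of Hermitian matrices.
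\end{enumerate}
In particular, for every even $n\ge10$ some pair has an anti-Hessenberg form that no direct method with radicals can compute.
\end{theorem}

\begin{proof}
The polynomial $p(t)=t^5-4t+2$ is irreducible and has exactly three real roots $\theta_1<\theta_2<\theta_3$. Complex conjugation acts on its roots as a transposition, and its Galois group is $S_5$. For an integer polynomial $g$ put
\[
H_g(t)=\sum_{p(\theta)=0}g(\theta)(t-\theta)\,v_\theta v_\theta^T,\qquad v_\theta=(1,\theta,\dots,\theta^4)^T .
\]
This is a symmetric integer pencil. In the coordinates $v_\theta^Tx$, its Hermitian form is the direct sum of the three scalars $g(\theta_j)(t-\theta_j)$ and one $2\times2$ block with zero diagonal.

Let $H(t)$ be the direct sum of $\nu/2$ copies of $H_1\oplus H_{-p'}$ and $(n-5\nu)/2$ copies of $\left[\begin{smallmatrix}0&t-i\\t+i&0\end{smallmatrix}\right]$. Define the pair by $H(t)=A-itB$. The signs of $-p'$ at $\theta_1,\theta_2,\theta_3$ are $-,+,-$. The scalars at $\theta_1$ and $\theta_3$ therefore pair off with opposite signs. So $H(t)$ is congruent to the direct sum of $(t-\theta_2)I_\nu$ and $2\times2$ blocks with zero diagonal, and
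\[
\sig H(t)=\nu\operatorname{sign}(t-\theta_2)\qquad\text{for all real }t .
\]
Putting the scalar block in the middle and the others on the anti-diagonal proves (a).

For (b), we first check that $p$ stays irreducible during the computation. Suppose the numbers computed so far lie in $K(i)$, where $K\subset\RR$ and $p$ has group $S_5$ over $K$.
\begin{itemize}
\item Adjoining all $m$th roots of a number and of its conjugate gives a solvable Galois extension $K'(i)$ of $K$, with $K'\subset\RR$. The group of $p$ over $K'$ contains $A_5$ and a transposition.
\item Adjoining all eigenvalues of a Hermitian matrix gives a real Galois extension $K'$ of $K$. The group of $p$ over $K'$ is normal in $S_5$ and contains a transposition.
\end{itemize}
In both cases the group is still $S_5$, so $p$ is irreducible over $K'(i)$.

Now let the columns of an $n\times k$ matrix $X$ over such a field be a basis of a neutral subspace. The coefficient of $t$ in $H(t)$ is positive definite on $\ker H(\theta_2)$, so $H(\theta_2)X$ has rank $k$. Some $k\times k$ minor of $H(t)X$ is therefore not divisible by $p$. Since $p$ is irreducible, $H(\theta_1)X$ has rank $k$ too. Thus the subspace embeds in $\CC^n/\ker H(\theta_1)$. On this space $H(\theta_1)$ is nondegenerate, of order $n-\nu$ and signature $-\nu$. Hence $2k\le n-2\nu$, whereas bandwidth $2\nu-2$ would give $2k=n-2\nu+2$.
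\end{proof}

\subsection*{From band form to anti-Hessenberg form}

The obstruction just found depends on signs, and it has no counterpart for complex $T$-alternating pairs. For those we can say exactly what is missing. Call a field of characteristic zero \emph{closed} if it contains all roots of $t^m-a$ for all of its elements $a$ and all $m\ge1$.

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every even $n$, a direct method with radicals reduces all complex $T$-alternating pairs of order $n$ to anti-Hessenberg form by unitary $T$-congruence.
\item[(ii)] Every quaternion algebra over a finite extension of a closed field is split.
\end{enumerate}
The same holds with square roots in place of radicals, both in (i) and in the definition of a closed field.
\end{theorem}

By Merkurjev's theorem, (ii) says that closed fields have cohomological $2$-dimension at most one. It belongs with the conjectures of Bogomolov and Positselski; see \cite{CGR06,Pos05}. A proof of the curse for these pairs would thus have to produce a closed field of larger dimension.

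\begin{proof}
We show that each statement is equivalent to a third.
\begin{enumerate}
\item[(iii)] Every $T$-alternating pair of even order over a closed field $K$ is $T$-congruent over $K$ to an anti-Hessenberg pair.
\end{enumerate}
To prove (iii) it is enough to reduce the \emph{generic} pair, whose free entries are indeterminates, over the closure of a rational function field $\QQ(\mathbf t)$ that has these entries among its variables. Indeed, choose a valuation of $K(\mathbf t)$ over $K$ with residue field $K$ that sends the generic pair to the given one. Extend it to the closure of $K(\mathbf t)$. The residue field grows only by solvable Galois extensions (by Galois $2$-extensions in the square root version), so it is still $K$. The nested subspaces that give anti-Hessenberg form are spanned by the leading columns of a matrix invertible over the valuation ring. Its residue reduces the given pair.

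Assume (i). Apply the method to a pair whose free entries $z$ have algebraically independent real and imaginary parts. The output lies in the closure of the rational function field $\QQ(z,\overline z)$, so (iii) holds. Conversely, (iii) implies (i) by the compactness argument in the proof of Theorem~\ref{thm:star}, with programs that may use every branch of the permitted roots, followed by a QR decomposition.

To compare (ii) and (iii), let $f$ be monic of degree $m$ over a closed field $K$, and suppose $f(\lambda^2)$ has distinct roots. The algebra $E=K[\lambda]/(f(\lambda^2))$ has the involution $x\mapsto\tilde x$ given by $\lambda\mapsto-\lambda$. Its fixed algebra is $L=K[\mu]$, where $\mu=\lambda^2$. Let $\tau(x)$ be the coefficient of $\lambda^{2m-1}$ in $x$. The pairing $\tau(xy)$ is nondegenerate, and $\tau(\tilde x)=-\tau(x)$. For a unit $g\in L$, the bilinear forms
\begin{equation}\label{eq:model}
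a(x,y)=\tau(g\lambda\tilde xy),\qquad b(x,y)=\tau(g\tilde xy)
\end{equation}
make a $T$-alternating pair of order $2m$, and $b$ is nondegenerate.

Assume (ii). The generic pair has the form \eqref{eq:model}. To see this, let $\lambda$ act as $B^{-1}A$. This matrix has distinct eigenvalues, so $K^{2m}\cong E$. It is skew-adjoint for $b(x,y)=x^TBy$, so $b(x,y)=b(1,\tilde xy)=\tau(g\tilde xy)$ for a unit $g$, and skew symmetry gives $g=\tilde g$. By (ii), the quaternion algebra $(\mu,g)$ splits over each factor of $L$. Hence $g\tilde xx=1$ for some $x\in E$. In the basis $x,\lambda x,\dots,\lambda^{2m-1}x$ we have
\[
a_{ij}=\pm\tau(\lambda^{i+j-1}),\qquad b_{ij}=\pm\tau(\lambda^{i+j-2}).
\]
These vanish for $i+j\le2m-1$, so (iii) holds.

Finally assume (iii), and suppose $(\mu,g)$ is a nonsplit quaternion algebra over an extension $L$ of degree $m$ of a closed field $K$. After multiplying $\mu$ by a sufficiently general square, we have $L=K(\mu)$. Then $E=L(\sqrt\mu)$ is a field of the form above. Reduce the pair \eqref{eq:model} to anti-Hessenberg form, and let $\cW_j$ be the span of the first $j$ basis vectors.

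The form $b$ vanishes on $\cW_m$, so $\cW_m$ is its own $b$-orthogonal complement. Since $a(\cW_m,\cW_{m-1})=0$, we get $\lambda\cW_{m-1}\subset\cW_m$. On $x\in\cW_m$ impose in turn the conditions $\lambda^jx\in\cW_{m-1}$ for $j=0,\dots,m-2$. Each is a single linear equation, so there is an $x\ne0$ with $x,\lambda x,\dots,\lambda^{m-1}x\in\cW_m$. Then $\tau(g\tilde xx\lambda^j)=0$ for $0\le j\le2m-2$, which forces $g\tilde xx$ to be a nonzero element of $K$. All such elements are squares. So $g$ is a norm from $E$, and $(\mu,g)$ is split, a contradiction.
\end{proof}

\section{Conclusions}

For regular $*$-alternating and $*$-palindromic pencils, a direct method can reach twice the optimal bandwidth plus $O(\sqrt n)$, and the factor two cannot be improved. In particular, no direct method computes the anti-Hessenberg form of every pencil that has one. For complex $T$-alternating and $T$-palindromic pencils, bandwidth $\sqrt{2n}+1$ can be reached stably in $O(n^{7/2})$ flops.

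Two questions remain. We do not know whether the method of Theorem~\ref{thm:star} can be made efficient, or whether the term of order $\sqrt n$ is needed. In the complex $T$ case of even order, Theorem~\ref{thm:equiv} shows that going all the way to bandwidth one is a problem about the cohomological dimension of fields.

\end{document}
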